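\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\algo}{\textsc{Audit-Select}}
\newcommand{\gps}{\textsc{GP-Select}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\side}{side}

\title{Discovering Valuable Items Without Knowing Their Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we may pick $B$ out of $n$ items, each at most once, and see a noisy value of an item only by picking it. The guarantees of \gps{} (Vanchinathan et al., 2015) for this task require a kernel under which the values are smooth, and a bound on their norm. What does it cost to drop this requirement? In bandit problems, where choices can be repeated, unknown smoothness is known to increase the regret by a power of $B$. We determine the cost for item discovery, up to logarithmic factors, for Mat\'ern and H\"older classes and every $n\ge 2B$. Our algorithm, \algo{}, checks a coarse model against local estimates at a few random items. Without knowing the smoothness, the norm or the budget, it exceeds the minimax rate by only an additive $\sqrt n$. A single parameter trades performance on smooth functions against performance on rough ones, and a matching lower bound shows that every policy is dominated by one setting of this parameter. As a consequence there is a sharp threshold. In dimension $d$, one policy can attain the minimax exponent for every smoothness up to $\bar s$ if and only if $n\lesssim B^{1+d/(2\bar s+d)}$. The upper bounds extend to non-uniform costs, and the algorithm runs in nearly linear time.
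\end{abstract}

\section{INTRODUCTION}

Consider a laboratory that can test only some of its candidate compounds, or a travel service that can refresh only some of its stored fares. Each choice yields some value and some information about similar items, and no item is worth choosing twice. Vanchinathan, Marfurt, Robelin, Kossmann and Krause~\cite{avid} named this problem Adaptive Valuable Item Discovery (AVID). They bounded the regret of a Gaussian process algorithm, \gps{}, which is given a kernel and an upper bound on the norm of the utility in the corresponding Reproducing Kernel Hilbert Space (RKHS). Such knowledge is rarely available. In their study of airline fares, for example, the bandwidth of the kernel was tuned on data from four routes. How far can the guarantee be freed from this assumption?

The bandit literature suggests a discouraging answer. A bandit policy that is optimal for smooth functions must be polynomially suboptimal for rougher ones~\cite{locatelli,hadiji,liusingh}, because a narrow peak is expensive to find and can be exploited forever. AVID contains the bandit problem, as one sees by making $B$ copies of every arm~\cite{avid}. But this reduction needs a large ground set. In a ground set of moderate size, a hidden peak matters only if it contains many items, and then a randomly chosen item has a fair chance of lying on it.

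We turn this observation into a complete description of the attainable rates. Let $R^*$ be the minimax regret when the smoothness $s$ is known, and take the norm to be at most one. For any $\rho\in[1,n]$ our algorithm, \algo{}, has regret of order
\[
\rho+R^*+\min\Bigl\{\frac n\rho,\ B\rho^{-s/(s+d)}\Bigr\}
\]
for all $s$ at once, up to logarithmic factors. Conversely, every policy has a value of $\rho$ for which its regret is at least of this order, capped at $B$, throughout any bounded range of $s$. The second term in the minimum is the price of adaptation that Hadiji~\cite{hadiji} found for bandits. The first is particular to selection without repetition, and does not depend on the smoothness or the dimension.

Taking $\rho=\sqrt n$ gives regret of order $R^*+\sqrt n$. Adaptation is therefore free whenever the budget is a fixed fraction of the ground set, and it stays free until $n$ reaches an explicit power of $B$. We make no assumption on the placement of the items and need no margin or self-similarity condition. To our knowledge, this is the first characterization of the price of adaptation in the AVID model.

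\section{AVID WITH UNKNOWN SMOOTHNESS: PRELIMINARIES}

The ground set is $\V=\{1,\dots,n\}$, with $n\ge2$. Item $v$ has a known location $x_v\in[0,1]^d$ and a known cost $c_v$, which is $1$ until Section~\ref{sec:costs}. Locations are arbitrary and may coincide. The utility is an unknown function $f:[0,1]^d\to[0,1]$, and we write $f(v)=f(x_v)$ and $f(S)=\sum_{v\in S}f(v)$.

A policy selects distinct items one at a time. Selecting $v$ reveals $y=f(v)+\epsilon$. As in~\cite{avid}, the noise is bounded and has mean zero given the past; we take $|\epsilon|\le1$, and the past includes the policy's own random choices. Let $S_B$ be the longest initial sequence of selections with total cost at most $B$, and let $S_B^*$ be a most valuable set of cost at most $B$. The regret is $R_B=f(S_B^*)-f(S_B)$.

For a class $\F$ of utilities, $\Reg(\pi,\F)$ is the supremum of $\E R_B$ under policy $\pi$, over $f\in\F$, admissible noise, and placements of $n$ unit-cost items.

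\paragraph{Regularity Assumptions}
We use two families of classes, indexed by a smoothness $s>0$ and a radius $L\ge1$. Both consist of $[0,1]$-valued functions on the unit cube.
\begin{itemize}
\item The \emph{Mat\'ern class} $\mathcal M(s,L)$ contains the restrictions of functions on $\mathbb R^d$ that satisfy $\int(1+\|\xi\|^2)^{s+d/2}|\hat f(\xi)|^2\,d\xi\le L^2$. The integral is the squared norm of the Sobolev space $H^{s+d/2}$, which is the RKHS of the Mat\'ern kernel of smoothness $s$. Other bandwidths give equivalent norms.
\item The \emph{H\"older class} $\mathcal C(s,L)$ contains the functions whose derivatives of order at most $m=\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $m$ are $(s-m)$-H\"older with constant $L$.
\end{itemize}
The notation $\tO$ hides a constant depending on $d$ and $s$, and a power of $\log(n/\delta)$ depending on $d$. Here $\delta$ is the failure probability.

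\paragraph{The Rates}
The benchmark for a class $\F$ is $R^*(\F)=\min\{B,\sqrt{BN^*}\}$, where
\[
N^*=\begin{cases}
(L^2B)^{d/(2s+d)}&\text{for }\mathcal C(s,L),\\[2pt]
\min\bigl\{(L^2B)^{d/(2s+d)},\ (L^2n)^{d/(2s+2d)}\bigr\}&\text{for }\mathcal M(s,L).
\end{cases}
\]
Corollary~\ref{cor} confirms that this is the minimax rate when $\F$ is known. For $\rho\ge1$, define
\[
P_\rho(\F)=\min\Bigl\{\frac n\rho,\ \frac B\rho\,(L\rho)^{d/(s+d)}\Bigr\},
\qquad
\Psi_\rho(\F)=\min\bigl\{B,\ \rho+R^*(\F)+P_\rho(\F)\bigr\}.
\]

\section{THE UNIFORM COST CASE}

We begin with the calculation behind the algorithm. Suppose the current candidates are within $\Delta$ of the best remaining item, and a coarse model misjudges $X/\Delta$ of them by about $\Delta$. Trusting the model may lose $X$. If we audit each item with probability $\Delta/X$, we are likely to catch a misjudged one. An audit estimates the value of an item by selecting about $\Delta^{-2}$ candidates near it, at a regret of $\Delta^{-1}$. The $n\Delta/X$ audits thus cost $n/X$ in total, whatever the value of $\Delta$ and however fine the structure that the model misses.

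\paragraph{Cells and local models}
Set
\[
k=\lceil\log_2n\rceil,\quad J=\lceil(\log_2n)/d\rceil,\quad N_j=2^{jd},\quad \ell=(k+1)^d,\quad \Lambda=100\,\ell\log(n\ell/\delta).
\]
For each \emph{level} $j=0,\dots,J$ we partition $[0,1]^d$ into dyadic cubes, called \emph{cells}. Starting from the unit cube, we split a cube of side $2^{-i}$ into its $2^d$ children if $i<j$, or if $i<j+k^2$ and it holds more than $n/N_j$ items. Each level refines the previous one. At any depth fewer than $N_j$ cubes hold more than $n/N_j$ items, so level $j$ has at most $(1+2^dk^2)N_j$ cells. Let $Q_j(v)$ be the level-$j$ cell containing $v$.

Each cell $Q$ runs Gaussian process regression with a polynomial kernel. Let $\phi_Q(v)\in\mathbb R^\ell$ list, at $x_v$, the tensor Legendre polynomials of degree at most $k$ in each variable, orthonormal for the uniform distribution on $Q$. They satisfy $\|\phi_Q(v)\|^2\le\ell^2$. If $Q$ has stored items $v_i$ with labels $z_i$, put $\Sigma=\mathbb I+\sum_i\phi_Q(v_i)\phi_Q(v_i)^T$ and
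\[
\mu_Q(v)=\phi_Q(v)^T\Sigma^{-1}\sum_iz_i\phi_Q(v_i),\qquad
\sigma_Q^2(v)=\phi_Q(v)^T\Sigma^{-1}\phi_Q(v).
\]
A label is a randomly rounded observation, as in~\cite{agrawal}: we set $z=2$ with probability $(y+1)/3$, and $z=-1$ otherwise.

\begin{algorithm}[t]
\caption{\algo}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} locations and costs of the items, $\rho\in[1,n]$, $\delta\in(0,1)$
\STATE Set $I(v)\leftarrow[0,1]$ and $r(v)\leftarrow1$ for every item $v$
\WHILE{unselected items remain}
\STATE Let $v$ be the unselected item maximizing $\max I(v)/c_v$, with ties going to the smaller index
\STATE If $r(v)>\log_2n$, select $v$; otherwise submit $v$ to stage $r(v)$
\IF{the stage returns an estimate $g$ instead of selecting $v$}
\STATE Replace $I(v)$ by its subinterval of length $2^{-r(v)}$ whose midpoint is closest to $g$
\STATE $r(v)\leftarrow r(v)+1$
\ENDIF
\ENDWHILE
\end{algorithmic}
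\end{algorithm}

\paragraph{Stages and audits}
Algorithm~\ref{alg} keeps an interval for the value of each item. It repeatedly submits the most promising item to a \emph{stage}, which either selects the item or returns an estimate of its value. Stage $r$ uses
\[
\Delta=2^{-r},\qquad \tau=\Delta/(12\Lambda),\qquad p=\rho\Delta/n.
\]
A cell $Q$ is \emph{sure} about $v$ if $\sigma_Q(v)\le\tau$. The stage works in \emph{epochs} $j=j_0,j_0+1,\dots$, where $j_0$ is the first level with $N_{j_0}\ge\rho\Delta$. No data are shared between stages or between epochs.

At the start of epoch $j$, the stage draws an audit set $A$ containing each item of $\V$ independently with probability $p$. It \emph{tracks} all cells of level $j$, and those cells of higher levels that contain an item of $A$. A submitted item $v$ is handled as follows.
\begin{enumerate}
\item If some tracked cell containing $v$ is unsure about $v$, select $v$ and store it in exactly those unsure tracked cells. Otherwise return $\mu_{Q_j(v)}(v)$.
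\item Call $v$ \emph{disputed} if, for some $i>j$, both $Q_j(v)$ and $Q_i(v)$ were sure about $v$ on its arrival and their means at $v$ differ by more than $\Delta/3$. This can be checked when $v\in A$. Once the number of disputed items of $A$ exceeds $T_j=\Lambda+2pN_j/\tau^2$, begin epoch $j+1$.
\end{enumerate}
No item is disputed in epoch $J$, so the levels never run out.

\paragraph{Regret bounds}
The algorithm uses neither $s$, $L$ nor $B$, so one run serves all classes and budgets.

\begin{theorem}\label{thm:upper}
Let $\rho\in[1,n]$ and $\delta\in(0,1)$. For any placement of the items and any utility $f$, the following hold for \algo{} with probability at least $1-\delta$, for all $B\ge1$.
\begin{enumerate}
\item[(a)] For every Mat\'ern or H\"older class $\F$ containing $f$, we have $R_B=\tO(\Psi_\rho(\F))$.
\item[(b)] If $f$ has norm at most $1$ for the Gaussian kernel $\exp(-\|x-x'\|^2/2w^2)$ with bandwidth $w\le1$, then $R_B=\tO\bigl(\rho+n/\rho+\sqrt{Bw^{-d}}\bigr)$, uniformly in $w$.
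\end{enumerate}
\end{theorem}
All proofs appear in the Appendix.

\paragraph{Interpretation of the Theorem}
The parameter $\rho$ is the regret that we agree to spend on checking the model. With $\rho=\sqrt n$, part (a) reads
\[
R_B=\tO\bigl(R^*(\F)+\sqrt n\bigr),
\]
and part (b) gives the same additive term for an unknown Gaussian bandwidth. Since $R^*(\F)\ge\sqrt B$, the extra term is absorbed when $n=O(B)$. Taking $\delta=1/n$ gives the same bounds in expectation.

\section{THE LIMITS OF ADAPTATION}

Could a different policy offer a better compromise between smooth and rough functions? The next theorem shows that none can, even if it is told the budget and has unlimited computing power.

\begin{theorem}\label{thm:lower}
Fix $\bar s>0$, and let $B\ge1$ and $n\ge2B$ be integers. For every policy $\pi$ there is a number $\rho\in[1,B]$ such that
\[
\Reg(\pi,\F)\ge c\,\Psi_\rho(\F)
\]
for every Mat\'ern and every H\"older class $\F$ with $s\le\bar s$ and $L\ge1$. The constant $c>0$ depends only on $d$, $s$ and $\bar s$.
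\end{theorem}

The number $\rho$ is essentially the regret of $\pi$ on linear utilities. The proof hides bumps in a region that looks poor, following~\cite{lattimore,locatelli,hadiji}. There is room for only $n/B$ bumps that each hold a full budget of items, and this produces the term $n/\rho$. Theorem~\ref{thm:upper} shows that no arrangement of smaller or more numerous bumps is harder. Together, the two theorems locate the point at which adaptation stops being free.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] For $n\ge2B$, the minimax regret $\inf_\pi\Reg(\pi,\F)$ of a known class equals $R^*(\F)$ up to logarithmic factors.
\item[(b)] Fix $\bar s>0$ and $\alpha\ge1$, and let $n=\lceil2B^\alpha\rceil$ with $B\to\infty$. Let $\F_s$ denote $\mathcal M(s,1)$ throughout, or $\mathcal C(s,1)$ throughout. There are policies $\pi_B$ with $\Reg(\pi_B,\F_s)\le B^{o(1)}R^*(\F_s)$ for every $s\in(0,\bar s]$ if and only if
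\[
\alpha\le1+\frac d{2\bar s+d}.
\]
\end{enumerate}
\end{corollary}

As an illustration, take $d=1$ and insist on the optimal regret $B^{2/3}$ for Lipschitz utilities. For $\frac12$-H\"older utilities, the best regret that remains possible is, up to logarithms,
\[
\begin{cases}
B^{3/4}&\text{if }n\le B^{17/12}\quad\text{(no loss)},\\
n/B^{2/3}&\text{if }B^{17/12}\le n\le B^{13/9},\\
B^{7/9}&\text{if }n\ge B^{13/9}\quad\text{(the full bandit price)}.
\end{cases}
\]

\section{NON-UNIFORM COSTS}\label{sec:costs}

Algorithm~\ref{alg} ranks items by optimistic value per unit cost, as the knapsack version of \gps{} does. The stages never look at costs, so their analysis is unaffected.

\begin{theorem}\label{thm:costs}
Suppose all costs are at least $c_{\min}>0$. Then Theorem~\ref{thm:upper} holds for all $B\ge c_{\min}$, with $B/c_{\min}$ in place of $B$ in the bounds.
\end{theorem}

The comparison is with the optimal knapsack solution, and the largest cost does not appear. Theorem~3 of~\cite{avid} has a factor $c_{\max}$ and compares with a $1-1/e$ fraction of the optimum, but it also allows a diversity term, which ours does not.

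\paragraph{Scaling to large ground sets}
Each item is submitted at most $\log_2n$ times. A submission needs one update of a priority queue and $O(\ell^2)$ operations in each of at most $J+1$ cells. Building the partitions and the $O(\log^2n)$ audit sets takes $\tO(n)$ operations. The entire run therefore takes $\tO(n)$ arithmetic operations, for any budget.

\section{RELATED WORK}

\textbf{Selection without repetition.} Our model is that of Vanchinathan et al.~\cite{avid}, whose analysis builds on GP-UCB~\cite{srinivas}. Gaucher~\cite{gaucher} studies a closely related model with random one-dimensional covariates and a margin condition, and shows that the rate depends on the number of arms relative to the budget. Both works take the regularity as given.

\textbf{Adaptation in bandits} is the closest line of work. Lattimore~\cite{lattimore} described the regret tradeoffs among finitely many arms. Locatelli and Carpentier~\cite{locatelli} proved that adaptation to H\"older smoothness is impossible. Hadiji~\cite{hadiji} found the admissible exponents $\max\{m,1-ms/(s+1)\}$ in dimension one, which are those of $\Psi_\rho$ for $\rho=B^m$ and large $n$. Liu and Singh~\cite{liusingh} obtained corresponding results for kernels. Our lower bound uses the testing argument of these papers and bump functions as in~\cite{scarlett}. Our main new step is the matching upper bound $n/\rho$, which can be polynomially smaller than their rates.

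\textbf{Adaptation in contextual bandits.} Gur, Momeni and Wager~\cite{gur} prove that adaptation to smoothness can fail under margin conditions, and recover it for self-similar functions. Foster, Krishnamurthy and Luo~\cite{fkl} select among nested linear models by testing the current model and enlarging it upon rejection, a scheme that our epochs follow. Their test uses uniform exploration and gives regret $\tO(T^{3/4}+\sqrt{Td_*})$ for horizon $T$ and true dimension $d_*$, under an eigenvalue condition. Our test concentrates its samples around a few random items.

\textbf{Algorithmic ingredients.} Comparing estimates across resolutions is Lepski's method~\cite{lepski}. Random checks of apparently poor arms are used to detect changes over time in~\cite{adswitch}. Keeping separate data at each accuracy goes back to Auer~\cite{auer}, and local polynomial models for bandits appear in~\cite{liuwangsingh}. Subdividing overloaded cubes is an idea of Birman and Solomyak~\cite{birman}. Our queue is a form of lazy evaluation~\cite{minoux,desautels}, which~\cite{avid} also uses.

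\section{CONCLUSIONS}

For Mat\'ern and H\"older utilities, we have determined which combinations of regret rates can be attained in item discovery without knowing the smoothness or the norm. This knowledge is worth at most an additive $\sqrt n$, and the full price paid by bandit algorithms arises only in large ground sets.

Our bounds are tight only up to logarithmic factors, whose exponent grows with $d$, and we have not evaluated the algorithm empirically. For Gaussian kernels we prove only an upper bound, and arbitrary families of kernels remain open. So does the extension to submodular diversity. There, an audit changes the order in which later items are considered, and our proof depends on this not happening.

\begin{thebibliography}{99}\small
\bibitem{agrawal} S.~Agrawal and N.~Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. \emph{COLT}, 2012.
\bibitem{auer} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.
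\bibitem{adswitch} P.~Auer, P.~Gajane and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{COLT}, 2019.
\bibitem{birman} M.~S.~Birman and M.~Z.~Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat.\ Sbornik}, 73, 1967.
\bibitem{desautels} T.~Desautels, A.~Krause and J.~Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. \emph{JMLR}, 15, 2014.
\bibitem{dupont} T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math.\ Comp.}, 34, 1980.
\bibitem{fkl} D.~J.~Foster, A.~Krishnamurthy and H.~Luo. Model selection for contextual bandits. \emph{NeurIPS}, 2019. arXiv:1906.00531.
\bibitem{gaucher} S.~Gaucher. Finite continuum-armed bandits. \emph{NeurIPS}, 2020.
\bibitem{gur} Y.~Gur, A.~Momeni and S.~Wager. Smoothness-adaptive contextual bandits. \emph{Operations Research}, 2022. arXiv:1910.09714.
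\bibitem{hadiji} H.~Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. \emph{NeurIPS}, 2019. arXiv:1905.10221.
\bibitem{lattimore} T.~Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.
\bibitem{lepski} O.~V.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab.\ Appl.}, 35, 1991.
\bibitem{liusingh} Y.~Liu and A.~Singh. Adaptation to misspecified kernel regularity in kernelised bandits. \emph{AISTATS}, 2023. arXiv:2304.13830.
\bibitem{liuwangsingh} Y.~Liu, Y.~Wang and A.~Singh. Smooth bandit optimization: generalization to H\"older space. \emph{AISTATS}, 2021. arXiv:2012.06076.
\bibitem{locatelli} A.~Locatelli and A.~Carpentier. Adaptivity to smoothness in $\mathcal X$-armed bandits. \emph{COLT}, 2018.
\bibitem{minoux} M.~Minoux. Accelerated greedy algorithms for maximizing submodular set functions. \emph{Optimization Techniques}, 1978.
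\bibitem{scarlett} J.~Scarlett, I.~Bogunovic and V.~Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}, 2017. arXiv:1706.00090.
\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. \emph{IEEE Trans.\ Inf.\ Theory}, 58, 2012.
\bibitem{avid} H.~P.~Vanchinathan, A.~Marfurt, C.-A.~Robelin, D.~Kossmann and A.~Krause. Discovering valuable items from massive data. \emph{KDD}, 2015. arXiv:1506.00935.
\end{thebibliography}

\section*{Appendix}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}

We allow arbitrary costs $c_v\ge1$, and let the algorithm run until every item is selected. Given the past, the label of a selected item $v$ takes values in $\{-1,2\}$ and has mean $f(v)$, which determines its law. No item is selected twice. We may therefore assume that independent labels $z_v$ are drawn in advance and revealed on selection.

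Say that stage $r$ \emph{misjudges} $v$ if it returns an estimate $g$ with $|g-f(v)|>\Delta_r/2$, where $\Delta_r=2^{-r}$. Let $K_r$ be the number of items that stage $r$ selects or misjudges during the whole run. The first lemma reduces the regret to these counts.

\begin{lemma}\label{lem:queue}
For every $\varepsilon>0$ and every $B$,
\[
R_B\le3+4\varepsilon B+\sum_{r\le\log_2n:\ \Delta_r\ge\varepsilon}2\Delta_rK_r .
\]
\end{lemma}

\begin{proof}
Write $S=S_B$ and $S^*=S_B^*$. If $S=\V$ the regret is zero. Otherwise, stop the run just before it selects the first item $v^+$ that does not fit. Let $u(v)=\max I(v)\in[0,1]$ at this time, and let $\vartheta=u(v^+)/c_{v^+}$. Intervals only shrink, and an interval is not changed after its item is selected. Hence $u(v)\ge\vartheta c_v$ on $S$ and $u(v)\le\vartheta c_v$ off $S$. It follows that
\[
u(S^*\setminus S)-u(S\setminus S^*)\le\vartheta\bigl(c(S^*)-c(S)\bigr)\le\vartheta c_{v^+}\le1,
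\]
and so
\[
R_B\le1+\sum_{v\in S^*\setminus S}\bigl(f(v)-u(v)\bigr)+\sum_{v\in S\setminus S^*}\bigl(u(v)-f(v)\bigr).
\]

The interval produced from an estimate $g$ at stage $r$ contains the intersection of the old interval with $[g-\Delta_r/2,g+\Delta_r/2]$. Thus $f(v)\in I(v)$ until $v$ is first misjudged. An item that has been neither selected nor misjudged therefore contributes at most zero.

For any other item, let $r$ be the value of $r(v)$ when it was first selected or misjudged. Both $f(v)$ and $u(v)$ lie in the interval that it had just before, which has length $2\Delta_r$. So the item contributes at most $2\Delta_r$. Items with $r>\log_2n$ contribute at most $2$ in total. Items with $\Delta_r<\varepsilon$ contribute at most $2\varepsilon(|S|+|S^*|)\le4\varepsilon B$. The rest are counted by the $K_r$.
\end{proof}

The stages run in an interleaved fashion, but a stage cannot influence its own input.

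\begin{lemma}\label{lem:order}
The sequence of items submitted to stage $r$ is determined by the outputs of stages $1,\dots,r-1$.
\end{lemma}

\begin{proof}
Give $v$ the priority $(\max I(v)/c_v,-v)$, ordered lexicographically. The algorithm always takes the item of highest priority, and priorities never increase. So the priorities of the items taken form a non-increasing sequence. Stage $r$ thus receives exactly the items not selected by earlier stages, in decreasing order of the priority that they have after stage $r-1$ (their initial priority if $r=1$).
\end{proof}

By Lemma~\ref{lem:order}, we can generate the complete run of stage $1$, then that of stage $2$, and so on, revealing only the labels of selected items. Fix stage $r$ and its epoch $j$, and condition on everything generated before this epoch. The remaining input of the stage is now a fixed sequence. The labels of its items are independent of each other and of the new audit set $A$.

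For the analysis, let \emph{every} cell of level at least $j$ process its part of this sequence, storing each item that it is unsure about together with its label. Tracked cells do exactly this during the epoch. The words ``sure'' and ``disputed'' are now defined for all items in the sequence, and \emph{do not depend on $A$}. Which items a cell stores does not depend on the labels either.

Let $\osc(Q)$ be the uniform distance on $Q$ from $f$ to the polynomials of degree at most $k$ in each variable. Put $\omega_i(v)=\osc(Q_i(v))$, which is non-increasing in $i$. In stage $r$, call $v$ \emph{rough at level $i$} if $\omega_i(v)>\tau$.

\begin{lemma}\label{lem:good}
In each epoch, each cell stores at most $\Lambda/\tau^2$ items. With probability at least $1-\delta$, the following hold in every epoch $j$ of every stage.
\begin{enumerate}
\item[(i)] If $i\ge j$, the cell $Q_i(v)$ is sure about $v$ on its arrival, and $v$ is not rough at level $i$, then $|\mu_{Q_i(v)}(v)-f(v)|\le\Delta/6$.
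\item[(ii)] $|A|\le2\rho\Delta+\Lambda$.
\item[(iii)] If an initial part of the input of the epoch contains $X$ disputed items, of which $Y$ lie in $A$, then $Y\le2pX+\Lambda$ and $pX\le2Y+\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Storing an item multiplies $\det\Sigma$ by more than $1+\tau^2\ge e^{\tau^2/2}$. Also $\det\Sigma\le(\operatorname{tr}\Sigma/\ell)^\ell\le(1+n\ell)^\ell$. So a cell stores at most $2\ell\log(1+n\ell)/\tau^2\le\Lambda/\tau^2$ items.

For (i), let $Q=Q_i(v)$ and $\phi=\phi_Q$. We have $\mu_Q(v)=\sum_ta_tz_{v_t}$, summed over the stored items, with fixed weights $a_t=\phi(v)^T\Sigma^{-1}\phi(v_t)$. These satisfy
\[
\|a\|_2^2=\phi(v)^T\Sigma^{-1}(\Sigma-\mathbb I)\Sigma^{-1}\phi(v)\le\sigma_Q^2(v)\le\tau^2,
\]
and hence $\|a\|_1\le\sqrt\Lambda$. By Hoeffding's inequality, $|\sum_ta_t(z_{v_t}-f(v_t))|\le\tau\sqrt\Lambda$ except with probability $2e^{-2\Lambda/9}$.

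Let $P=\theta^T\phi$ be a best uniform approximation of $f$ on $Q$. Then $|P|\le2$ on $Q$, so $\|\theta\|\le2$ by orthonormality. Therefore
\[
\Bigl|\sum_ta_tP(v_t)-P(v)\Bigr|=|\phi(v)^T\Sigma^{-1}\theta|\le2\tau .
\]
Replacing $P$ by $f$ on the left changes it by at most $(\|a\|_1+1)\osc(Q)\le(\sqrt\Lambda+1)\tau$. The total error is at most $(2\sqrt\Lambda+3)\tau\le2\Lambda\tau=\Delta/6$.

A binomial variable $Y$ with mean $\mu$ satisfies $\E e^Y\le e^{2\mu}$ and $\E e^{-Y}\le e^{-\mu/2}$. So each of the events $Y>2\mu+\Lambda$ and $\mu>2Y+\Lambda$ has probability at most $e^{-\Lambda/2}$. This gives (ii). It also gives (iii), since after conditioning on the labels the disputed items are fixed and $A$ retains its law.

There are at most $n$ stages and $n$ levels. The total failure probability is thus at most $n^2(2n^2+2n+1)e^{-2\Lambda/9}\le\delta$.
\end{proof}

From now on we assume the event of Lemma~\ref{lem:good}.

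\begin{lemma}\label{lem:stage}
Suppose that in stage $r$ at most $N_{j^*}/\tau^2$ items are rough at some level $j^*\ge j_0$. Then
\[
\Delta_rK_r=\tO\bigl(N_{j^*}/\Delta_r+n/\rho\bigr).
\]
If no item is rough at level $j_0$, then $\Delta_rK_r=\tO(N_{j_0}/\Delta_r)$.
\end{lemma}

\begin{proof}
An item that is not rough at level $j^*$ is not rough at any higher level. By (i), it cannot be disputed in epoch $j^*$. That epoch therefore has at most $N_{j^*}/\tau^2$ disputed items, and by (iii) at most $T_{j^*}$ of them lie in $A$. So the stage never passes epoch $j^*$.

Consider an epoch $j\le j^*$. Since $N_{j^*}\ge\rho\Delta$, part (ii) shows that the number of tracked cells is at most $(1+2^dk^2)N_j+J|A|=\tO(N_{j^*})$. Every selected item is stored in one of them. The epoch thus selects $\tO(N_{j^*}/\Delta^2)$ items.

Now suppose the epoch misjudges $v$. Then $Q_j(v)$ is sure about $v$ and errs by more than $\Delta/2$. We claim that $v$ is rough at level $j^*$, or $Q_{j^*}(v)$ is unsure about $v$, or $v$ is disputed. Indeed, if the first two fail, then $Q_{j^*}(v)$ errs by at most $\Delta/6$. This forces $j<j^*$, and the two means differ by more than $\Delta/3$.

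There are at most $N_{j^*}/\tau^2$ items of the first kind. Items of the second kind are stored by cells of level $j^*$, so there are $\tO(N_{j^*}/\tau^2)$ of them. Finally, the epoch processes at most $T_j+1$ disputed items of $A$. By (iii), the number of items of the third kind is at most
\[
\frac{2(T_j+1)+\Lambda}p\le\frac{4N_j}{\tau^2}+\frac{5\Lambda n}{\rho\Delta}.
\]
Summing over at most $J+1$ epochs proves the first claim. For the second, take $j^*=j_0$. The stage stays in its first epoch, where by (i) it misjudges nothing.
\end{proof}

It remains to count rough items. We may assume $k\ge s+d/2$, since otherwise $n$, and with it the regret, is bounded in terms of $s$ and $d$.

\begin{lemma}\label{lem:approx}
There is a constant $C=C(d,s)\ge1$ such that $\omega_j(v)\le CLN_j^{-s/d}$ for all $j$ and $v$, whenever $f$ lies in $\mathcal C(s,L)$ or $\mathcal M(s,L)$. In the latter case, also
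\[
\sum_v\omega_j(v)^2\le CL^2\,n\,N_j^{-1-2s/d}.
\]
\end{lemma}

\begin{proof}
Cells of level $j$ have side at most $N_j^{-1/d}$, so the H\"older case is Taylor's theorem.

For the Mat\'ern case let $t=s+d/2$, and let $|f|_{t,Q}$ be the Sobolev seminorm of order $t$ on $Q$ (the Slobodeckij seminorm if $t$ is not an integer). The Bramble--Hilbert lemma~\cite{dupont} states that, on the unit cube, the $H^t$ distance from $f$ to the polynomials of degree at most $\lceil t\rceil-1$ is bounded by a constant times this seminorm. Since $t>d/2$, the $H^t$ norm controls the uniform norm. Rescaling gives
\[
\osc(Q)\le C'\side(Q)^s|f|_{t,Q}.
\]
Squared seminorms are superadditive over disjoint cubes, so $\sum_Q|f|_{t,Q}^2\le C'L^2$ over the cells of a level. This proves the first bound.

Let $n_Q$ be the number of items in a cell $Q$ of level $j$. Either $n_Q\le n/N_j$, or $\side(Q)=2^{-j-k^2}$. For the second case, note that $n2^{-2sk^2}\le2^{k-2sk^2}\le2^{1/(8s)}$ and $n/N_j\ge2^{-d}$. In both cases, $n_Q\side(Q)^{2s}\le C''nN_j^{-1-2s/d}$. Summing $n_Q\osc(Q)^2$ over the cells proves the second bound.
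\end{proof}

\emph{A bound without $n/\rho$.} Let $\varepsilon=(12\Lambda CL\rho)^{d/(s+d)}/\rho$, and consider a stage with $\Delta\ge\varepsilon$. Then $\rho\Delta\ge1$, so $\rho\Delta\le N_{j_0}\le2^d\rho\Delta$. By Lemma~\ref{lem:approx}, $\omega_{j_0}(v)\le CL(\rho\Delta)^{-s/d}\le\tau$ for all $v$. The second claim of Lemma~\ref{lem:stage} gives $\Delta_rK_r=\tO(\rho)$, and Lemma~\ref{lem:queue} yields
\begin{equation}\label{eq:first}
R_B=\tO\Bigl(\rho+\frac B\rho(L\rho)^{d/(s+d)}\Bigr).
\end{equation}

\emph{Bounds with $n/\rho$.} We show that
\begin{equation}\label{eq:second}
R_B=\tO\bigl(\rho+n/\rho+\sqrt{BN}\bigr)
\end{equation}
for each of the three values $N\ge1$ listed below. Since $R_B\le\min\{B,n\}\le\sqrt{Bn}$, we may assume $N\le n$. Let $j$ be the first level with $N_j\ge N$, so that $N_j\le2^dN$.

It suffices to find $\varepsilon$ with $\sqrt{N/B}\le\varepsilon\le\tO(\sqrt{N/B})$ such that, in every stage with $\Delta\ge\varepsilon$, at most $N_j/\tau^2$ items are rough at level $j$. Indeed, Lemma~\ref{lem:stage} then applies with $j^*=\max\{j,j_0\}$, for which $N_{j^*}\le N_j+2^d\rho\Delta$. Lemma~\ref{lem:queue} gives $R_B=\tO(\rho+n/\rho+N/\varepsilon+\varepsilon B)$, which is~\eqref{eq:second}. In particular, by Markov's inequality, $\varepsilon=\sqrt{N/B}$ works whenever $\sum_v\omega_j(v)^2\le N_j$.
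\begin{enumerate}
\item For either class, take $N=(L^2B)^{d/(2s+d)}$. Then $\omega_j(v)\le CLN^{-s/d}=C\sqrt{N/B}$. No item is rough when $\Delta\ge\varepsilon=12\Lambda C\sqrt{N/B}$.
\item For the Mat\'ern class, take $N=(CL^2n)^{d/(2s+2d)}$. Lemma~\ref{lem:approx} gives $\sum_v\omega_j(v)^2\le N_j$.
\item For the Gaussian kernel, take $N=(3\sqrt d/w)^d$, so that cells of level $j$ have diameter at most $w/3$. By the reproducing property, the $m$-th derivative of $f$ in any unit direction is at most $\sqrt{(2m-1)!!}\,w^{-m}\le\sqrt{2^mm!}\,w^{-m}$ in absolute value. Taylor's theorem with $m=k+1$ gives $\omega_j(v)\le(\sqrt2/3)^m\le1/n$. Hence $\sum_v\omega_j(v)^2\le N_j$.
\end{enumerate}
Cases 1 and 2, together with~\eqref{eq:first} and $R_B\le B$, prove part (a). Case 3 proves part (b). \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}

Write $x^{(1)}$ for the first coordinate of $x$. Choose $h_0=h_0(d,\bar s)\in(0,1/12]$ so small that the functions $hx^{(1)}$, $0\le h\le h_0$, have norm at most $1/2$ in both families for all $s\le\bar s$. For the Mat\'ern norm we extend them to $\mathbb R^d$ with a fixed smooth cutoff. Let $\rho_0$ be the worst-case expected regret of $\pi$ on these linear functions, and put $\rho=\max\{1,\rho_0\}\le B$. Fix a class $\F$. It contains these functions, so
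\begin{equation}\label{eq:lin}
\Reg(\pi,\F)\ge\rho_0 .
\end{equation}

\emph{The functions.} Given an integer $N\ge1$, let $m=\lceil N^{1/d}\rceil$ and take $N$ of the $m^d$ equal cubes that tile $[0,1/2]^d$. Call their centres \emph{sites}. Let $\psi_i$ be a copy of a fixed smooth $[0,1]$-valued bump, scaled to be supported inside the $i$-th cube and equal to $1$ at its centre. For a set $T$ of \emph{raised} sites and $0<h\le h_0$, let
\[
f_T(x)=hx^{(1)}+2h\sum_{i\in T}\psi_i(x)\in[0,1/4].
\]
The supports are disjoint, so $\sum_{i\in T}\psi_i$ has H\"older norm $O(m^s)$. Its $H^t$ norm is $O(\sqrt{|T|}\,m^{t-d/2})$ for integer $t\ge0$ by scaling, and then for all $t\ge0$ by H\"older's inequality in the Fourier integral. Hence there is $c_1=c_1(d,s)>0$ such that
\begin{equation}\label{eq:member}
f_T\in\mathcal C(s,L)\ \text{ if }\ hN^{s/d}\le c_1L,
\qquad
f_T\in\mathcal M(s,L)\ \text{ if }\ h\sqrt{|T|}\,N^{s/d}\le c_1L .
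\end{equation}

\emph{The items.} Place $B$ items at $(1,0,\dots,0)$, place $b$ items at each site, and place the rest at the origin. This requires $Nb\le n-B$. Observations take values $\pm1/2$ and have mean $f_T(v)$. For two means in $[0,1/4]$ that differ by $2h$, the Kullback--Leibler divergence between the observations is at most $24h^2$.

The first $B$ items have value $h$. Items at raised sites have value at least $2h$, and all others have value at most $h/2$. For a group $\Gamma$ of sites, define its \emph{loss} as
\[
h\cdot\#\{\text{unselected items at raised sites of }\Gamma\}
+\frac h2\cdot\#\{\text{selected items at other sites of }\Gamma\}.
\]
If $|T|b\le B$, the optimal set contains all items at raised sites and is completed by items of value $h$. The regret is then at least the sum of the losses of any disjoint groups.

\begin{lemma}\label{lem:group}
Let $\Gamma$ be a group of $G$ sites, and fix which sites outside $\Gamma$ are raised. Let $W_0$ be the expected loss of $\Gamma$ when none of its sites is raised, and $W_i$ its expected loss when only its site $i$ is raised. If $W_0\le\min\{G/(384h),\,hb/16\}$, then $\frac1G\sum_{i\in\Gamma}W_i\ge hb/4$.
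\end{lemma}

\begin{proof}
Let $\PP_0$ and $\PP_i$ be the corresponding laws of the run, and let $M_i$ count the items selected at site $i$. Then $\sum_i\E_0M_i=2W_0/h$. By the chain rule, $\mathrm{KL}(\PP_0\|\PP_i)\le24h^2\,\E_0M_i$, and the average of this over $i$ is at most $48hW_0/G\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\PP_0$ and $\PP_i$ is at most $1/4$.

Markov's inequality gives $\PP_0(M_i>b/2)\le4W_0/(hb)\le1/4$. So the average of $\PP_i(M_i\le b/2)$ is at least $1/2$. On this event the loss is at least $hb/2$.
\end{proof}

\emph{The term $R^*$.} Let
\[
N'=\min\{N^*,B\},\quad G=\min\{\lfloor n/B\rfloor-1,\lfloor N'\rfloor\},\quad q=\lfloor N'/G\rfloor,\quad N=qG\in[N'/2,N'].
\]
Use $q$ groups of $G$ sites, with $b=\lfloor B/q\rfloor\ge B/(2q)$ and $h=c_2\sqrt{N/B}$, where $c_2=\min\{h_0,c_1/2\}$. Note that $Nb\le GB\le n-B$. Independently in each group, raise no site with probability $1/2$, and otherwise raise one uniformly random site. Then $|T|b\le qb\le B$.

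We check~\eqref{eq:member}. Since $N^{1+2s/d}\le L^2B$, we have $hN^{s/d}\le c_2L$. This settles the H\"older case, and the Mat\'ern case when $q=1$. If $q>1$, then $G=\lfloor n/B\rfloor-1\ge n/(3B)$, so $q\le3NB/n$. In the Mat\'ern case $N^{2+2s/d}\le L^2n$, and therefore
\[
h^2qN^{2s/d}\le3c_2^2N^{2+2s/d}/n\le c_1^2L^2 .
\]

Conditionally on the other groups, Lemma~\ref{lem:group} shows that each group has expected loss at least $\frac12\min\{G/(384h),hb/16\}$. Summing over the groups,
\begin{equation}\label{eq:known}
\Reg(\pi,\F)\ge\frac12\min\Bigl\{\frac N{384h},\frac{hB}{32}\Bigr\}=\Omega(\sqrt{BN})=\Omega(R^*(\F)).
\end{equation}
As $R^*(\F)\ge1$, the bounds~\eqref{eq:lin} and~\eqref{eq:known} also give $\Reg(\pi,\F)=\Omega(\rho)$.

\emph{The term $P_\rho$.} Now use a single group, with
\[
b=B,\qquad G=N=\bigl\lfloor\min\{n/B-1,\ (L\rho)^{d/(s+d)}\}\bigr\rfloor\ge1,\qquad h=\min\{h_0,\ c_3N/\rho\},
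\]
where $c_3=\min\{c_1,1/384\}$. We have $hN^{s/d}\le c_3N^{(s+d)/d}/\rho\le c_1L$, so every $f_T$ with $|T|=1$ lies in $\F$.

When no site is raised the utility is linear, so $W_0\le\rho\le G/(384h)$. By Lemma~\ref{lem:group}, either $\rho>hB/16$ or some $W_i$ is at least $hB/4$. In both cases $\Reg(\pi,\F)=\Omega(hB)$. Since $n\ge2B$, we have $BN/\rho\ge P_\rho(\F)/4$, and hence
\[
\Reg(\pi,\F)=\Omega\bigl(\min\{B,P_\rho(\F)\}\bigr).
\]
The three lower bounds $\rho$, $R^*(\F)$ and $\min\{B,P_\rho(\F)\}$ sum to at least $\Psi_\rho(\F)$, which proves the theorem. \qed

\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor}:}

Let $N_B=(L^2B)^{d/(2s+d)}$. The quantity $(L^2n)^{d/(2s+2d)}$ is a weighted geometric mean of $N_B$ and $n/B$. So for both families $N^*\ge\min\{N_B,n/B\}$, and $N^*=N_B$ whenever $N_B\le n/B$.

(a) The lower bound is~\eqref{eq:known}. The upper bound is trivial if $N^*\ge B$. Otherwise apply Theorem~\ref{thm:upper} with $\rho=\sqrt{BN^*}$ and $\delta=1/n$. If $N^*\ge n/B$, then $n/\rho\le\rho$. If not, then $N^*=N_B$ and $(L\rho)^{d/(s+d)}=N_B$, so the second term of $P_\rho$ equals $\rho$. Either way $\Psi_\rho\le3R^*$.

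(b) Let $\beta(s)=(s+d)/(2s+d)$, a strictly decreasing function. The stated condition is $\alpha\le2\beta(\bar s)$. If it holds, then $N_B=\Omega(n/B)$ for every $s\le\bar s$, so $R^*(\F_s)=\Omega(\sqrt n)$. Theorem~\ref{thm:upper} with $\rho=\sqrt n$ provides the required policies.

If it fails, choose $s<\bar s$ with $\alpha>2\beta(s)$. Then $R^*(\F_s)=B^{\beta(s)}$ and $R^*(\F_{\bar s})=B^{\beta(\bar s)}$. Suppose $\pi_B$ attains the latter rate up to a factor $B^{o(1)}$. Its parameter in Theorem~\ref{thm:lower} must satisfy $\rho\le B^{\beta(\bar s)+o(1)}$. Its regret on $\F_s$ is therefore at least $B^{\gamma-o(1)}$, where
\[
\gamma=\min\Bigl\{\alpha-\beta(\bar s),\ 1-\frac{s}{s+d}\,\beta(\bar s)\Bigr\}.
\]
Both terms exceed $\beta(s)=1-\frac s{s+d}\beta(s)$, because $\beta(\bar s)<\beta(s)$ and $\alpha>2\beta(s)$. So $\pi_B$ loses a power of $B$ on $\F_s$. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:costs}:}

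Dividing the budget and all costs by $c_{\min}$ changes neither the run of Algorithm~\ref{alg} nor its regret. The new costs are at least $1$, which is all that the proof of Theorem~\ref{thm:upper} assumes. \qed

\end{document}
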